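# Sharp Conditioning Thresholds for Variable Bregman Stochastic Coordinate Descent with Nonseparable Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the variable Bregman stochastic coordinate descent (VBSCD) method of Zhao and Zhu, the subproblem is posed over the whole space. If the kernel couples the blocks, unsampled blocks move too, and the objective can increase. We ask how ill-conditioned such varying kernels may be, and we find exact thresholds. Let each block be sampled with probability $p$, and let $\kappa$ be the ratio of the uniform smoothness and strong convexity constants of the kernels. For quadratic kernels the threshold for $\kappa$ is $1+(1-p)^{-1/2}$. For general kernels it is the same when $p\ge 3/4$, and otherwise a smaller explicit number, equal to $1+\sqrt p+O(p)$. Below the threshold, with an explicit constant step size, all cluster points are almost surely critical for nonsmooth nonconvex problems. Convergence is linear at local minimizers satisfying the level-set subdifferential error bound. Above the threshold, the method can fail almost surely on $\min\|x\|_1$, whatever the step size. In particular, the one-block method with quadratic kernels is guaranteed to work for every number of blocks if and only if $\kappa\le2$.

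## 1 Introduction

We study the composite problem

$$
\text{(P)}\qquad \min_{x\in\mathbf R^n}\ F(x)=f(x)+g(x)=f(x)+\sum_{i=1}^N g_i(x_i),
$$

where $x$ is divided into blocks $x_i\in\mathbf R^{n_i}$, the function $f$ is smooth, and each $g_i$ is semi-convex.

### 1.1 Notations and assumptions

For $S\subset\{1,\dots,N\}$, the vector $x_S$ agrees with $x$ on the blocks in $S$ and vanishes elsewhere. We write $\mathbb B(\bar x;\eta)$ for a closed Euclidean ball and $\partial$ for the limiting subdifferential. A point $x$ is critical if $0\in\partial F(x)$.

**Assumption 1.**

1. $f:\mathbf R^n\to\mathbf R$ has an $L$-Lipschitz gradient.
2. Each $g_i$ is proper and lower semicontinuous, and $g_i+\frac\rho2\|\cdot\|^2$ is convex, where $\rho\ge0$.
3. $F$ is level-bounded. Its minimum value is denoted by $F^*$.

For $\xi\in\partial g_i(x_i)$ and $\xi'\in\partial g_i(x_i')$, semi-convexity gives

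$$
g_i(y_i)\ge g_i(x_i)+\langle\xi,y_i-x_i\rangle-\tfrac\rho2\|y_i-x_i\|^2,\tag{1.1}
$$

$$
\langle\xi-\xi',x_i-x_i'\rangle\ge-\rho\|x_i-x_i'\|^2.\tag{1.2}
$$

We also use cocoercivity: a convex function $\psi$ with an $\ell$-Lipschitz gradient satisfies

$$
\|\nabla\psi(x)-\nabla\psi(y)\|^2\le\ell\,\langle\nabla\psi(x)-\nabla\psi(y),x-y\rangle.\tag{1.3}
$$

A *kernel* is an $m$-strongly convex function $K:\mathbf R^n\to\mathbf R$ with an $M$-Lipschitz gradient. Its Bregman distance is $D(x,y)=K(y)-K(x)-\langle\nabla K(x),y-x\rangle$.

### 1.2 The VBSCD method with nonseparable kernels

Given a kernel and a step size $\epsilon>0$, define

$$
T_S(x)=\arg\min_{y\in\mathbf R^n}\Big\{\sum_{i\in S}\big[\langle\nabla_if(x),y_i-x_i\rangle+g_i(y_i)\big]+\frac1\epsilon D(x,y)\Big\}.
$$

The minimizer exists and is unique when $\epsilon\rho<m$.

> **VBSCD.** Fix $x^0\in\mathbf R^n$. For $k=0,1,\dots$, choose a kernel $K^k$, draw a set of blocks $S_k$, and put $x^{k+1}=T_{S_k}(x^k)$, computed with $K^k$.

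**Assumption 2.** Let $\mathcal F_k$ be generated by $S_0,\dots,S_{k-1}$.

1. $K^k$ is determined by $\mathcal F_k$, and the constants $m,M$ are common to all kernels.
2. There is $p\in(0,1)$ such that $\mathbb P(i\in S_k\mid\mathcal F_k)=p$ for all $i$ and $k$.

Zhao and Zhu [14] draw one block, so that $p=1/N$. We call this the *serial* method. Taking all blocks would give the variable Bregman proximal gradient method of Zhu and Deng [15]. A varying step size can be absorbed into the kernels, with the corresponding change of $m$ and $M$.

The assumptions of [14] allow nonseparable kernels. The proofs there, however, use that only the drawn block moves (see Lemma 2.1(iii) and Proposition 2.1 of [14]). This holds for block-separable kernels. In general it is the unsampled blocks of $\nabla K(x)$, rather than those of $x$, that stay fixed.

The nonseparable iteration is natural in its own right. For $K=f$, $\epsilon=1$ and convex $g$, it is exact block minimization on the Fenchel dual of (P). For quadratic $K$, $f=0$ and $g$ the indicator of a point, it is a sketch-and-project step [7]. This leads to our question.

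> *For which ratios $M/m$ does VBSCD converge when its kernels couple the blocks and vary freely?*

### 1.3 Thresholds and the error bound

Throughout, we put

$$
\kappa=\frac Mm,\qquad\delta=1-\frac1\kappa,\qquad\alpha=\frac\epsilon m,\qquad s=\sqrt{1-p},\qquad\tau=\sqrt{\frac{1-s}2}.
$$

The two thresholds are

$$
\kappa_Q(p)=1+\frac1s,\qquad
\kappa_B(p)=\begin{cases}\dfrac{1+\tau}{1-\tau},&p<3/4,\\[2mm] 1+\dfrac1s,&p\ge3/4.\end{cases}
$$

**Assumption 3.** One of the following holds.

- **(Q)** All $K^k$ are quadratic, $\kappa<\kappa_*:=\kappa_Q(p)$, and $\alpha(L+\rho)\le\sqrt\gamma/7$.
- **(B)** $\kappa<\kappa_*:=\kappa_B(p)$ and $\alpha(L+\rho)\le\sqrt\gamma/7$.
- **(F)** All $K^k$ equal one kernel $K$, and $\alpha(L+\rho)\le1/(32\kappa)$.

In (Q) and (B), $\delta_*=1-1/\kappa_*$ and $\gamma=1-\delta/\delta_*\in(0,1]$.

For linear rates we use the following condition.

**Definition 1.1 ([14, 15]).** Let $\bar F=F(\bar x)$ be finite. The *level-set subdifferential error bound* (LS-EB) holds at $\bar x$ if there are $\eta,\nu,c_0>0$ such that

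$$
\operatorname{dist}(x,[F\le\bar F])\le c_0\operatorname{dist}(0,\partial F(x))
$$

for all $x\in\mathbb B(\bar x;\eta)$ with $\bar F<F(x)<\bar F+\nu$.

### 1.4 Related works

Table 1 lists the closest results.

| Paper | Kernel | Update | Results |
|---|---|---|---|
| Nesterov [9]; Patrascu and Necoara [10] | fixed, separable | drawn blocks move | sublinear and linear rates |
| Chouzenoux et al. [2]; Lee and Wright [8] | varying, quadratic | chosen block moves | convergence for any $\kappa$ |
| Zhu and Deng [15] | varying | no sampling | linear rate under LS-EB |
| Zhao and Zhu [14] | varying, separable in the proofs | drawn block moves | linear rates stated under LS-EB |
| Davis et al. [5]; Zhang and He [13] | fixed | sampled models, all blocks move | $O(k^{-1/2})$ for squared stationarity |
| This paper | varying, nonseparable | sampled blocks, all blocks move | exact thresholds for $\kappa$; $O(1/k)$ for squared stationarity; linear rate under LS-EB |

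*Table 1. Results for related methods.*

The recent framework of Yang, Jiang, Liu and Yue [12] gives almost sure rates under general local error bounds. It requires a function that decreases at every realized step, which $F$ does not do here. Variable metric arguments such as [3] restrict the change between successive metrics by a summable sequence. We impose no such restriction. The nonconvergence of Adam [11] involves a metric that depends on the current sample, whereas our kernels are chosen before the sample is drawn.

We borrow three ideas. Moreau and Bregman envelopes serve as Lyapunov functions in [4, 5, 13], and case (F) adapts that argument. The passage from LS-EB to a bound on function values is from [15]. Summing cocoercivity inequalities with suitable weights is familiar from performance estimation [6]. To our knowledge, the thresholds, the inequality behind them (Proposition 2.1) and the matching examples are new.

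### 1.5 Main contributions and outline of this paper

For every rational $p\in(0,1)$, we prove that $\kappa_Q(p)$ and $\kappa_B(p)$ are the exact thresholds, over all numbers of blocks, for quadratic and general kernels respectively. Since $\kappa_Q(p)>2$ and $\kappa_B(p)>1+\sqrt p$, our results give the following picture for the serial method with small steps.

- A fixed kernel may have any $\kappa$.
- Varying quadratic kernels are safe for every $N$ if and only if $\kappa\le2$.
- Varying general kernels are safe if $\kappa\le1+1/\sqrt N$, and can fail if $\kappa>1+2/(\sqrt N-1)$.

In the last statement the order of $\kappa-1$ is sharp, but we do not determine the constant. The sharp examples use kernels that depend on the past, as quasi-Newton metrics do. A kernel sequence prescribed in advance can also fail (Example 5.1), although its threshold may be higher.

Section 2 proves the one-step estimates. Section 3 establishes convergence, and Section 4 linear convergence. Section 5 shows that the thresholds are sharp.

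## 2 Basic properties of the Bregman mappings and envelope

In this section Assumptions 1–3 hold. We fix one iteration and condition on the past. Thus $x$ and $K$ are given, and $\mathbb E$ is the expectation over $S$. Write

$$
x^+=T_S(x),\qquad d=x-x^+,\qquad u=\frac{\nabla K(x)-\nabla K(x^+)}m,\qquad q=u-d.
$$

**Lemma 2.1.**

1. If $i\notin S$, then $u_i=0$. If $i\in S$, then $u_i=\alpha(\nabla_if(x)+\xi_i)$ for some $\xi_i\in\partial g_i(x_i^+)$.
2. We have $\|q\|^2\le\delta\langle q,u\rangle$ and $\mathbb E\|q-\mathbb Eq\|^2\le\delta\,\mathbb E\langle q-\mathbb Eq,u-\mathbb Eu\rangle$.
3. If $K$ is quadratic, then $\|\mathbb Eq\|^2\le\delta\langle\mathbb Eq,\mathbb Eu\rangle$.

*Proof.* Part 1 is the optimality condition.

The function $\psi=K/m-\frac12\|\cdot\|^2$ is convex with a $(\kappa-1)$-Lipschitz gradient, and $q=\nabla\psi(x)-\nabla\psi(x^+)$. By (1.3), $\|q\|^2\le(\kappa-1)\langle q,u-q\rangle$. This is the first inequality of part 2. For a second sample $S'$, the same argument gives $\|q-q'\|^2\le\delta\langle q-q',u-u'\rangle$. Averaging over independent $S,S'$ gives the second inequality.

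If $K$ is quadratic, then $\mathbb Eq=\nabla\psi(x)-\nabla\psi(\mathbb Ex^+)$, and (1.3) gives part 3. $\square$

In cases (Q) and (B), define $\lambda\in(0,1/2)$ by

$$
\lambda=\frac1{2(1+\tau)}\quad\text{in case (B) with }p<3/4,\qquad\lambda=\frac s{1+s}\quad\text{otherwise}.
$$

The thresholds come from the next estimate.

**Proposition 2.1 (Sampling inequality).** Suppose (Q) or (B) holds. For a nonrandom $y\in\mathbf R^n$, put $z=x-y$, $r=x^+-y$ and

$$
\Phi=2\lambda\langle u,r\rangle+\|r_{S^c}\|^2.
$$

Then

$$
\mathbb E\Phi\le\Big(1-\frac{p\gamma}{12}\Big)\|z\|^2-\frac\lambda2\,\mathbb E\|r_S\|^2.\tag{2.1}
$$

*Proof.* Note that $r=z+q-u$. Define $J(q,u)=\delta_*\langle q,u\rangle-\|q\|^2$. Lemma 2.1 gives

$$
J(q,u)\ge\gamma\|q\|^2,\qquad\mathbb EJ(q-\mathbb Eq,u-\mathbb Eu)\ge0.\tag{2.2}
$$

For quadratic $K$ it also gives $J(\mathbb Eq,\mathbb Eu)\ge\gamma\|\mathbb Eq\|^2$.

**Case 1: (Q), or (B) with $p\ge3/4$.** Here $\delta_*=1/(1+s)$ and $\lambda=1-\delta_*=s\delta_*$. Put $\theta=2s/(1-s)$. We have

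$$
\mathcal J:=2\,\mathbb EJ(q-\mathbb Eq,u-\mathbb Eu)+\theta J(\mathbb Eq,\mathbb Eu)\ge\theta\gamma\|\mathbb Eq\|^2.\tag{2.3}
$$

This is immediate for quadratic $K$. If $p\ge3/4$, then $\theta\le2$, and (2.3) follows from (2.2) and the identity

$$
\mathcal J=(2-\theta)\,\mathbb EJ(q-\mathbb Eq,u-\mathbb Eu)+\theta\,\mathbb EJ(q,u).
$$

For a random vector $X$, define

$$
X_i^{\rm in}=\mathbb E[X_i\mid i\in S],\qquad X_i^{\rm out}=\mathbb E[X_i\mid i\notin S],\qquad\tilde X=X-(X^{\rm in})_S-(X^{\rm out})_{S^c}.
$$

Conditioning block by block gives, for any two random vectors,

$$
\mathbb E\langle X-\mathbb EX,Z-\mathbb EZ\rangle=ps^2\langle X^{\rm in}-X^{\rm out},Z^{\rm in}-Z^{\rm out}\rangle+\mathbb E\langle\tilde X,\tilde Z\rangle.
$$

Introduce the nonrandom vectors

$$
v=u^{\rm in},\qquad c=r^{\rm in},\qquad h=q^{\rm in}-q^{\rm out},\qquad b=\mathbb Eq/p,\qquad e=b-\delta_*v.
$$

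Since $u^{\rm out}=0$ and $r=z+q-u$, we have

$$
\mathbb Eu=pv,\qquad r^{\rm out}=c+v-h,\qquad z=r^{\rm out}+p(h-b),\qquad\tilde q=\tilde u+\tilde r.\tag{2.4}
$$

Using $\theta p=2s(1+s)$, we obtain $\mathbb E\Phi-\|z\|^2+\mathcal J=pI_1+\mathbb EI_2$, where

$$
\begin{aligned}
I_1&=2\lambda\langle v,c\rangle+\frac{s^2\|r^{\rm out}\|^2-\|z\|^2}p+2s^2J(h,v)+2s(1+s)J(b,v),\\
I_2&=2\lambda\langle\tilde u,\tilde r\rangle+\|\tilde r_{S^c}\|^2+2J(\tilde u+\tilde r,\tilde u).
\end{aligned}
$$

Expanding the second expression gives

$$
I_2=-2\lambda\|\tilde u\|^2-2\langle\tilde u,\tilde r\rangle-2\|\tilde r_S\|^2-\|\tilde r_{S^c}\|^2.
$$

If two samples both contain $i$, then Lemma 2.1 and (1.2) give $\langle u_i-u_i',r_i-r_i'\rangle\ge-\alpha\rho\|r_i-r_i'\|^2$. Average this over two independent samples conditioned to contain $i$, and sum over $i$. The result is $\mathbb E\langle\tilde u,\tilde r\rangle\ge-\alpha\rho\,\mathbb E\|\tilde r_S\|^2$. Since $\alpha\rho\le1/2$, it follows that $\mathbb EI_2\le-\mathbb E\|\tilde r_S\|^2$.

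By (2.4), the fraction in $I_1$ equals $-\|\lambda v+c-e\|^2+s^2\|h-b\|^2$. Thus $I_1$ is the sum of the following three lines:

$$
\begin{aligned}
2\lambda\langle v,c\rangle-\|\lambda v+c-e\|^2&=-\|c-e\|^2+2\lambda\langle v,e\rangle-\lambda^2\|v\|^2,\\
s^2\|h-b\|^2+2s^2J(h,v)&=-s^2\|h+e\|^2+2s^2\|e\|^2+2s\lambda\langle v,e\rangle+\lambda^2\|v\|^2,\\
2s(1+s)J(b,v)&=-2s(1+s)\|e\|^2-2s\langle v,e\rangle.
\end{aligned}
$$

The terms containing $v$ cancel. Together with (2.3), this proves

$$
\mathbb E\Phi\le\|z\|^2-pQ-\mathbb E\|\tilde r_S\|^2,
$$

where

$$
Q=\|c-e\|^2+s^2\|h+e\|^2+2s\|e\|^2+2s(1+s)\gamma\|b\|^2.
$$

From (2.4) and $v=(1+s)(b-e)$ we get

$$
z=(c-e)-s^2(h+e)-s(1-s)e+s(1+s)b.
$$

Apply the Cauchy–Schwarz inequality to this expression and to $c=(c-e)+e$:

$$
\|z\|^2\le\Big(1+s^2+\frac{s(1-s)^2}2+\frac{s(1+s)}{2\gamma}\Big)Q\le\frac{6Q}\gamma,\qquad\|c\|^2\le\Big(1+\frac1{2s}\Big)Q\le\frac Q\lambda.
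$$

Hence $Q\ge\frac\gamma{12}\|z\|^2+\frac\lambda2\|c\|^2$. Since $\mathbb E\|r_S\|^2=p\|c\|^2+\mathbb E\|\tilde r_S\|^2$, we obtain (2.1).

**Case 2: (B) with $p<3/4$.** Now $\delta_*=2\tau/(1+\tau)$, $1-s=2\tau^2$ and $1+s=2(1-\tau^2)$. Put $A=z_S-(1-\tau)u$ and $B=q_S/\tau-u$. Completing squares on $S^c$ and on $S$ gives

$$
\Phi+\frac{J(q,u)}{1-s}=\frac{\|z_{S^c}\|^2}s-\frac s{1-s}\Big\|q_{S^c}-\frac{1-s}sz_{S^c}\Big\|^2+\frac{\|z_S\|^2-\|A\|^2}{1+s}-\frac{\|B\|^2}2.
$$

The two positive terms have total expectation $\big(s+\frac p{1+s}\big)\|z\|^2=\|z\|^2$. By (2.2), therefore, $\mathbb E\Phi\le\|z\|^2-\mathbb EQ$, where now

$$
Q=\tfrac12\big(\|A\|^2+\|B\|^2+\gamma\|q_S/\tau\|^2\big).
$$

We have $z_S=A+(1-\tau)(q_S/\tau-B)$ and $r_S=A+\tau B$. The Cauchy–Schwarz inequality gives $\|z_S\|^2\le6Q/\gamma$ and $\|r_S\|^2\le2(1+\tau^2)Q\le Q/\lambda$. Thus $Q\ge\frac\gamma{12}\|z_S\|^2+\frac\lambda2\|r_S\|^2$, and (2.1) follows. $\square$

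**Bregman envelope function.** The iterates may leave $\operatorname{dom}F$, so we measure progress by an envelope. Define a reference function, independent of $k$, by

$$
K_\circ=\frac{\|\cdot\|^2}{2\lambda\alpha}\quad\text{in cases (Q) and (B)},\qquad K_\circ=\frac K{4\alpha M}\quad\text{in case (F)}.
$$

Let $D_\circ$ be its Bregman distance. Its strong convexity and smoothness constants are $m_\circ=M_\circ=1/(\lambda\alpha)$ in the first two cases, and $m_\circ=1/(4\alpha\kappa)$, $M_\circ=1/(4\alpha)$ in the third. In every case $m_\circ\ge2(L+\rho)$. Put

$$
V(x)=\min_y\{F(y)+D_\circ(x,y)\},
$$

and let $\hat x$ be the unique minimizer.

**Lemma 2.2.**

1. The map $x\mapsto\hat x$ is Lipschitz, its fixed points are the critical points, and $\operatorname{dist}(0,\partial F(\hat x))\le M_\circ\|x-\hat x\|$.
2. We have $\frac{m_\circ}2\|x-\hat x\|^2\le V(x)-F(\hat x)\le\frac{M_\circ}2\|x-\hat x\|^2$, and $V$ is level-bounded.
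3. There is $C_1$, independent of $x$, $S$ and the current kernel, such that $\|x^+-x\|\le C_1\|x-\hat x\|$.

*Proof.* The point $\hat x$ is characterized by $\nabla K_\circ(x)\in\partial(F+K_\circ)(\hat x)$, and $F+K_\circ$ is strongly convex. This gives part 1. The inequalities in part 2 are the usual bounds on $D_\circ$. They show that an upper bound on $V(x)$ bounds both $F(\hat x)$ and $\|x-\hat x\|$, and hence bounds $x$.

For part 3, let $z=x-\hat x$, $r=z-d$ and

$$
w=\nabla(f+K_\circ)(x)-\nabla(f+K_\circ)(\hat x).
$$

Then $w-\nabla f(x)\in\partial g(\hat x)$. Lemma 2.1 and (1.2) give

$$
\langle u,r\rangle\ge\alpha\langle w_S,r\rangle-\alpha\rho\|r_S\|^2.\tag{2.5}
$$

Also $\langle u,r\rangle\le\kappa\|d\|\|z\|-\|d\|^2$. Consequently,

$$
(1-2\alpha\rho)\|d\|^2\le\kappa\|d\|\|z\|+\alpha(L+M_\circ)\|z\|(\|z\|+\|d\|)+2\alpha\rho\|z\|^2.
$$

Since $2\alpha\rho<1$, part 3 follows. $\square$

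**Proposition 2.2 (Expected descent of the envelope).** We have

$$
\mathbb EV(x^+)\le V(x)-a\|x-\hat x\|^2,
$$

with $a=\dfrac{p\gamma}{48\lambda\alpha}$ in cases (Q) and (B), and $a=\dfrac p{64\alpha\kappa^2}$ in case (F).

*Proof.* Keep $z=x-\hat x$ and $r=x^+-\hat x$.

In cases (Q) and (B), test the minimum defining $V(x^+)$ at $y'=\hat x+r_S$. This point takes its sampled blocks from $x^+$ and its other blocks from $\hat x$, so $x^+-y'=r_{S^c}$. Put $\Delta=\nabla f(\hat x)-\nabla f(x)$. Smoothness of $f$, (1.1) and Lemma 2.1 give

$$
\begin{aligned}
2\lambda\alpha[F(y')-F(\hat x)]&\le2\lambda\langle u,r\rangle+2\lambda\alpha\langle\Delta_S,r_S\rangle+\lambda\alpha(L+\rho)\|r_S\|^2\\
&\le2\lambda\langle u,r\rangle+4\lambda\alpha^2\|\Delta_S\|^2+\tfrac\lambda2\|r_S\|^2.
\end{aligned}
$$

The second line uses Young's inequality and $\alpha(L+\rho)\le1/4$. Moreover,

$$
4\lambda\alpha^2\,\mathbb E\|\Delta_S\|^2\le2p\alpha^2L^2\|z\|^2\le\frac{p\gamma}{24}\|z\|^2.
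$$

Add $\|r_{S^c}\|^2$ and apply Proposition 2.1 with $y=\hat x$. This yields

$$
2\lambda\alpha\,[\mathbb EV(x^+)-F(\hat x)]\le\Big(1-\frac{p\gamma}{24}\Big)\|z\|^2.
$$

Since $2\lambda\alpha[V(x)-F(\hat x)]=\|z\|^2$, the assertion follows.

In case (F), test at $\hat x$. The three-point identity, (2.5) and Young's inequality give

$$
\begin{aligned}
4\alpha\kappa[V(x^+)-V(x)]&\le\frac{D(x^+,\hat x)-D(x,\hat x)}m=-\frac{D(x,x^+)}m-\langle u,r\rangle\\
&\le-\tfrac12\|d\|^2-\alpha\langle w_S,z-d\rangle+2\alpha\rho(\|z_S\|^2+\|d\|^2)\\
&\le-\alpha\langle w_S,z\rangle+\alpha^2\|w_S\|^2+2\alpha\rho\|z_S\|^2.
\end{aligned}
$$

The function $f+K_\circ$ is $(m_\circ-L)$-strongly convex with a $\frac1{2\alpha}$-Lipschitz gradient. Thus $\alpha\|w\|^2\le\frac12\langle w,z\rangle$ by (1.3). The expectation of the last line is therefore at most

$$
-p\alpha\Big(\frac{m_\circ-L}2-2\rho\Big)\|z\|^2\le-\frac p{16\kappa}\|z\|^2.\qquad\square
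$$

## 3 Convergence analysis below the thresholds

Write $\hat x^k$ for the minimizer defining $V(x^k)$.

**Theorem 3.1 (Convergence to critical points).** Suppose Assumptions 1–3 hold.

1. Almost surely, $\{x^k\}$ is bounded and all its cluster points are critical.
2. For every $k\ge1$,

$$
\frac1k\sum_{l=0}^{k-1}\mathbb E\operatorname{dist}^2(0,\partial F(\hat x^l))\le\frac{M_\circ^2}k\sum_{l=0}^{k-1}\mathbb E\|x^l-\hat x^l\|^2\le\frac{M_\circ^2}{a}\cdot\frac{V(x^0)-F^*}k.
$$

*Proof.* By Proposition 2.2, $V(x^k)-F^*$ is a nonnegative supermartingale, and

$$
a\sum_{k\ge0}\mathbb E\|x^k-\hat x^k\|^2\le V(x^0)-F^*.
$$

With Lemma 2.2, this proves part 2. It also shows that $x^k-\hat x^k\to0$ almost surely. The supermartingale converges almost surely, so level-boundedness of $V$ makes $\{x^k\}$ bounded. By continuity, every cluster point is fixed by $x\mapsto\hat x$, and is therefore critical. $\square$

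**Remark 3.1.** For the serial method in cases (Q) and (B), we have $\lambda\ge1/3$, so $M_\circ^2/a\le144N/(\gamma\alpha)$. With a fixed margin $\gamma$, the rate is $O(N/k)$, as for separable kernels.

**Remark 3.2.** For quadratic kernels, the restriction on $\kappa$ is caused by $g$. If $g=0$, the descent lemma gives

$$
\mathbb Ef(x^+)\le f(x)-p\epsilon\Big(\frac1M-\frac{L\epsilon}{2m^2}\Big)\|\nabla f(x)\|^2,
$$

so a small step compensates for any $\kappa$. Section 5 shows that this is false for $g=\|\cdot\|_1$.

## 4 Linear convergence of VBSCD under LS-EB

### 4.1 Linear convergence near a local minimizer

**Theorem 4.1 (Local linear convergence).** Suppose Assumptions 1–3 hold, and let $\bar x$ be a local minimizer at which LS-EB holds. There are $\eta_0,C>0$ and $\beta\in(0,1)$ with the following properties, uniformly over the admissible kernel and sampling rules. Let $x^0\in\mathbb B(\bar x;\eta_0)$, and let $\Omega_0$ be the event that all iterates stay in this ball.

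1. $\mathbb P(\Omega_0)\ge1-C\|x^0-\bar x\|$.
2. Almost surely on $\Omega_0$, the sequence $\{x^k\}$ converges $R$-linearly to a local minimizer $x^\infty$ with $F(x^\infty)=\bar F$.
3. $\mathbb E\big[\mathbf 1_{\Omega_0}\big(\|x^k-x^\infty\|^2+|F(\hat x^k)-\bar F|\big)\big]\le C\beta^k\|x^0-\bar x\|^2$.

*Proof.* Shrink $\eta$ so that $F\ge\bar F$ on $\mathbb B(\bar x;\eta)$. By Lemma 2.2, there is $\eta_1\in(0,\eta)$ such that every $x\in\mathbb B(\bar x;\eta_1)$ satisfies $\hat x\in\mathbb B(\bar x;\eta)$ and

$$
\bar F\le F(\hat x)\le V(x)\le\bar F+\tfrac{M_\circ}2\|x-\bar x\|^2<\bar F+\nu.
$$

For such $x$, take $v\in\partial F(\hat x)$ with $\|v\|\le M_\circ\|x-\hat x\|$. There is $y$ with $F(y)\le\bar F$ and $\|y-\hat x\|\le c_0\|v\|$. This follows from LS-EB if $F(\hat x)>\bar F$, and otherwise we take $y=\hat x$. Since $F$ is semi-convex with modulus $L+\rho$,

$$
F(\hat x)-\bar F\le\Big(c_0+\frac{L+\rho}2c_0^2\Big)\|v\|^2.
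$$

Hence, for some $C_2>a$, the function $W=V-\bar F$ satisfies

$$
\tfrac{m_\circ}2\|x-\hat x\|^2\le W(x)\le C_2\|x-\hat x\|^2\qquad\text{on }\mathbb B(\bar x;\eta_1).\tag{4.1}
$$

By Lemma 2.2, choose $\eta_0\le\eta_1$ so that every step from $\mathbb B(\bar x;\eta_0)$ lands in $\mathbb B(\bar x;\eta_1)$. Let $\sigma$ be the first exit time from the smaller ball, and put $\beta=1-a/C_2$. On $\{\sigma>k\}$ we have $W(x^{k+1})\ge0$. Proposition 2.2 and (4.1) therefore give

$$
\mathbb E[W(x^{k+1})\mathbf 1_{\sigma>k+1}]\le\beta\,\mathbb E[W(x^k)\mathbf 1_{\sigma>k}].
$$

It follows that

$$
\mathbb E[W(x^k)\mathbf 1_{\sigma>k}]\le\tfrac{M_\circ}2\beta^k\|x^0-\bar x\|^2.\tag{4.2}
$$

Put $\Sigma_k=\sum_{l\ge k}\|x^{l+1}-x^l\|\mathbf 1_{\sigma>l}$. Part 3 of Lemma 2.2, (4.1), (4.2) and Minkowski's inequality yield

$$
(\mathbb E\Sigma_k^2)^{1/2}\le C_3\beta^{k/2}\|x^0-\bar x\|.\tag{4.3}
$$

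If $\sigma<\infty$, then $\|x^0-\bar x\|+\Sigma_0>\eta_0$. Markov's inequality now proves part 1.

On $\Omega_0$ the sequence almost surely has a limit $x^\infty$, with $\|x^k-x^\infty\|\le\Sigma_k$. Thus (4.2) and (4.3) prove part 3. For $\beta'\in(\beta,1)$, the sum $\mathbf 1_{\Omega_0}\sum_k(\beta')^{-k}\|x^k-x^\infty\|^2$ has finite mean, which gives almost sure $R$-linear convergence.

Finally, (4.1) and (4.2) show that $\hat x^k\to x^\infty$ and $F(\hat x^k)\to\bar F$ almost surely on $\Omega_0$. Lower semicontinuity gives $F(x^\infty)\le\bar F$. Since $x^\infty$ is interior to $\mathbb B(\bar x;\eta)$, it is a local minimizer with value $\bar F$. $\square$

### 4.2 Linear convergence from an arbitrary initial point

**Theorem 4.2 (Almost sure linear convergence).** Suppose Assumptions 1–3 hold. Almost surely, if some cluster point of $\{x^k\}$ is a local minimizer satisfying LS-EB, then the whole sequence converges to it $R$-linearly. In particular, if every critical point is a global minimizer satisfying LS-EB, then $\{x^k\}$ almost surely converges $R$-linearly to a global minimizer.

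*Proof.* Let $G$ be the event of $R$-linear convergence. Apply Theorem 4.1 conditionally at time $k$. Each local minimizer satisfying LS-EB then has an open neighborhood, independent of $k$, such that $\mathbb P(G\mid\mathcal F_k)\ge1/2$ whenever $x^k$ belongs to it.

Let $U$ be the union of these neighborhoods. By Lévy's zero–one law, $\mathbb P(G\mid\mathcal F_k)\to\mathbf 1_G$ almost surely. Thus $G$ occurs almost surely on the event that $U$ is visited infinitely often. This proves the first assertion. The second follows from Theorem 3.1. $\square$

## 5 Nonconvergence of VBSCD above the thresholds

Take scalar blocks and $f=0$. We use two choices of $g$, each with an associated radius $R$:

$$
g=\|\cdot\|_1,\quad R=\epsilon/M;\qquad\qquad g=\text{indicator of }\{0\},\quad R=\infty.
$$

Both problems satisfy Assumption 1 with $L=\rho=0$. The origin is the only critical point, and LS-EB holds there.

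We say that VBSCD *can fail* if, for both problems, every $\epsilon>0$ and every $x^0\ne0$, there are kernels satisfying Assumption 2 for which

$$
\limsup_{k\to\infty}\|x^k\|\ge R\qquad\text{almost surely}.
$$

The sequence is then almost surely unbounded or has a noncritical cluster point.

**Theorem 5.1 (Sharpness).** Let the $S_k$ be independent and uniform among the sets of size $pN$. VBSCD can fail in each of the following cases.

1. With quadratic kernels, if $p=1/N$, $\kappa>2$ and $N$ is sufficiently large.
2. With general kernels, if $p=1/N$, $N\ge2$ and $\kappa>\dfrac{\sqrt N+1}{\sqrt N-1}$.
3. For fixed rational $p\in(0,1)$ and all sufficiently large $N$ with $pN$ an integer: with quadratic kernels if $\kappa>\kappa_Q(p)$, and with general kernels if $\kappa>\kappa_B(p)$.

Call a step *exact* if $x_S^+=0$. Every step from a point with $\|x\|<R$ is exact. This is clear for the indicator. For the $\ell_1$ norm we have $\langle u,x^+\rangle\ge0$, so (1.3) gives

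$$
\|u\|^2\le\kappa\langle u,d\rangle\le\kappa\langle u,x\rangle.
$$

Thus $\|u\|\le\kappa\|x\|<\alpha$, whereas a nonzero $x_i^+$ with $i\in S$ would force $|u_i|=\alpha$.

A step that lands at the origin is also exact. It therefore suffices to find kernels with two properties:

- **(a)** An exact step from a nonzero point never gives $0$.
- **(b)** Almost surely, if all sufficiently late steps are exact, then $\{x^k\}$ is unbounded.

### 5.1 A family of kernels

Given the current point $x$, choose a unit vector $w$ with $w_jx_j\ge0$ for all $j$. Choose also an angle $\vartheta\in(0,\pi/2)$ and numbers $\delta_1,\delta_2\ge0$ with $\delta_1+\delta_2=\delta$. Let $\Pi$ be the projection onto the circular cone with axis $w$ and half-angle $\vartheta$. Define

$$
\Theta(u)=\tfrac12\big(\|u\|^2-\delta_1\|\Pi u\|^2-\delta_2\langle w,u\rangle^2\big),\qquad K(y)=m\,\Theta^*(x-y),
$$

where $\Theta^*$ is the convex conjugate.

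The function $\frac12\|\Pi u\|^2$ is convex with the $1$-Lipschitz gradient $\Pi u$. Hence $\Theta$ is $(1/\kappa)$-strongly convex with a $1$-Lipschitz gradient, and $K$ is a kernel with constants $m,M$. In the notation of Section 2, $d=\nabla\Theta(u)$, so

$$
q=\delta_1\Pi u+\delta_2\langle w,u\rangle w.
$$

If $\delta_1=0$, then $K$ is quadratic with Hessian $m(I+(\kappa-1)ww^\top)$. Such rank-one modifications occur in proximal quasi-Newton methods [1].

If $\delta_1>0$, we specify $\vartheta$ through an angle $\chi_0\in(0,\pi/2)$ by putting

$$
\phi=\arcsin\frac{\delta_1}{2-\delta_1},\qquad\vartheta=\chi_0-\frac\pi4+\frac\phi2,\qquad e_0=1-\tan\chi_0\cot(\chi_0+\phi).
$$

Always $\vartheta<\chi_0$. We will check $\vartheta>0$ in each application.

**Lemma 5.1.** In an exact step, $x_j^+=x_j+\mu w_j$ for all $j\notin S$, where $\mu\ge\delta_2\langle w,x_S\rangle\ge0$. Moreover,

$$
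\mu\ge e\big(\langle w,x_S\rangle+\mu\|w_S\|^2\big)\tag{5.1}
$$

holds in the following cases:

1. $\delta_1=0$ and $e=\delta$, with equality;
2. $\delta_1>0$, $S=\{i\}$, $|w_i|=\cos\chi_0$ and $e=e_0$;
3. $\delta_1>0$, $\|w_S\|\le\cos\chi_0$ and $e=\min\{e_0,1\}$.

*Proof.* Projection in the plane spanned by $w$ and $u$ gives $\Pi u=tw+bu$, with $t\ge0$ and $0\le b\le1$. Put $\mu=\delta_1t+\delta_2\langle w,u\rangle$. Then

$$
x^+=x-(1-\delta_1b)u+\mu w.
$$

Since $u$ vanishes outside $S$, this is the claimed formula there. Since $x_S^+=0$,

$$
\langle w,x_S\rangle+\mu\|w_S\|^2=(1-\delta_1b)\langle w,u\rangle.\tag{5.2}
$$

In particular, $(1-\delta_1b-\delta_2\|w_S\|^2)\langle w,u\rangle\ge\langle w,x_S\rangle\ge0$. The first factor lies in $(0,1]$. Thus $\langle w,u\rangle\ge\langle w,x_S\rangle$, and $\mu\ge\delta_2\langle w,x_S\rangle$. Case 1 follows from (5.2).

In cases 2 and 3, we may assume $\langle w,u\rangle>0$, since otherwise (5.2) makes (5.1) trivial. The angle $\chi$ between $w$ and $u$ then lies in $[\chi_0,\pi/2)$, and equals $\chi_0$ in case 2. The vector $\Pi u$ has length $\|u\|\cos(\chi-\vartheta)$ and makes angle $\vartheta$ with $w$. Taking its components along and orthogonal to $w$ gives

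$$
H(\chi):=\frac{\langle w,u-\delta_1\Pi u\rangle}{(1-\delta_1b)\langle w,u\rangle}=\frac{1-\delta_1\cos\vartheta(\cos\vartheta+\sin\vartheta\tan\chi)}{1-\delta_1\sin\vartheta(\sin\vartheta+\cos\vartheta\cot\chi)}.
$$

From the definition of $H$,

$$
\mu\ge\delta_1t=(1-H(\chi))(1-\delta_1b)\langle w,u\rangle.\tag{5.3}
$$

In the explicit formula for $H$, the numerator decreases with $\chi$, while the denominator is positive and increases. Hence $H(\chi)\le\max\{H(\chi_0),0\}$.

It remains to compute $H(\chi_0)$. Let $\chi'$ be the angle between $w$ and $u-\delta_1\Pi u$, so that $H(\chi)=\tan\chi\cot\chi'$. Subtracting $\delta_1\Pi u$ multiplies the component of $u$ along $\Pi u$ by $1-\delta_1$ and preserves the orthogonal component. Therefore

$$
\tan(\chi'-\vartheta)=\frac{\tan(\chi-\vartheta)}{1-\delta_1}=\tan^2\Big(\frac\pi4+\frac\phi2\Big)\tan(\chi-\vartheta).
$$

At $\chi=\chi_0$ we have $\chi-\vartheta=\pi/4-\phi/2$, so $\chi'=\chi_0+\phi$. Thus $H(\chi_0)=1-e_0$. Now (5.2) and (5.3) prove cases 2 and 3. $\square$

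### 5.2 The serial method

*Proof of part 1 of Theorem 5.1.* Here $\delta>1/2$. Take $\delta_1=0$. Let $l$ be the size of the support of $x$, and let $h$ be the least nonzero $|x_j|$. If the drawn index $i$ lies outside the support, then $x^+=x$. Otherwise an exact step has $\mu=\delta w_ix_i/(1-\delta w_i^2)$ by Lemma 5.1.

If $l\ge2$, take $|w_j|=1/\sqrt l$ on the support and $w_j=0$ elsewhere. An exact step in the support removes one index and increases every remaining modulus by $\delta|x_i|/(l-\delta)$. It multiplies $h$ by at least $(1-\delta/l)^{-1}$.

If $l=1$, take $|w_j|=1/\sqrt2$ on the support and $w_j=1/\sqrt{2(N-1)}$ elsewhere. An exact step in the support produces $N-1$ nonzero entries, each of modulus $\delta h/\big((2-\delta)\sqrt{N-1}\big)$.

This proves (a). Almost surely, every index is drawn infinitely often. If all late steps are exact, the support size therefore repeatedly decreases to $1$ and jumps to $N-1$. Each such round multiplies $h$ by at least

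$$
\frac\delta{(2-\delta)\sqrt{N-1}}\prod_{l=2}^{N-1}\Big(1-\frac\delta l\Big)^{-1}\ge\frac{(N/2)^\delta}{3\sqrt N}.
$$

Since $\delta>1/2$, this exceeds $1$ for large $N$. This proves (b). $\square$

*Proof of part 2 of Theorem 5.1.* Take $\delta_1=\delta$ and $|w_j|=1/\sqrt N=\cos\chi_0$ for all $j$. Then $\chi_0\ge\pi/4$, so $\vartheta>0$. The hypothesis says that

$$
\sin\phi=\frac{\kappa-1}{\kappa+1}>\cos\chi_0.
$$

Thus $\chi_0+\phi>\pi/2$ and $e_0>1$. In an exact step, (5.1) gives $\mu\ge e_0|x_i|/\sqrt N+\mu/N$. Consequently,

$$
\|x^+\|_1=\|x\|_1-|x_i|+\frac{N-1}{\sqrt N}\mu\ge\|x\|_1+(e_0-1)|x_i|.\tag{5.4}
$$

This proves (a). Almost surely, a coordinate of largest modulus is drawn infinitely often. Each exact step of this kind multiplies $\|x\|_1$ by at least $1+(e_0-1)/N$, which proves (b). $\square$

### 5.3 A fixed sampling probability

*Proof of part 3 of Theorem 5.1.*

**Choice of parameters.** If $\kappa>\kappa_Q(p)$, take $\delta_1=0$ and $e=\delta>1/(1+s)$. This also covers general kernels when $p\ge3/4$.

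For general kernels with $p<3/4$, put $\phi_*=\arcsin\tau<\pi/6$. Then $\cos2\phi_*=s$. Since $\kappa>\kappa_B(p)$, we can choose $\delta_1<\delta$ with $\phi>\phi_*$. At $\chi_0=\arccos\sqrt p=\pi/2-2\phi_*$, we have

$$
\vartheta>\frac\pi4-\frac{3\phi_*}2>0,\qquad e_0>1-\cot2\phi_*\tan\phi_*=\frac1{1+s}.
$$

Decrease $\chi_0$ slightly, so that $\vartheta>0$ and $e_0>1/(1+s)$ still hold and $\cos^2\chi_0>p$. Put $e=\min\{e_0,1\}$.

In both cases $\delta_2>0$ and $s/(1-ep)>1$. Choose $\zeta\in(0,1/2)$ and $\Lambda>1$ such that $p+\zeta<1$ and

$$
\frac{\sqrt{1-\omega}}{1-e(1-2\zeta)\omega}\ge\Lambda\qquad\text{whenever }|\omega-p|\le\zeta.\tag{5.5}
$$

If $\delta_1>0$, also require $p+3\zeta\le\cos^2\chi_0$. None of these parameters depends on $N$.

**One-step estimates.** The rule maintains a nonempty index set $A$ and uses

$$
w_j^2=(1-2\zeta)\frac{\mathbf 1_A(j)}{|A|}+\zeta\frac{x_j^2}{\|x\|^2}+\frac\zeta N.
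$$

Put $\Gamma(x,A)=\sqrt{|A|}\min_{j\in A}|x_j|\le\|x\|$ and $c=\delta_2\zeta ps/2<1/2$. Call a sample *heavy* if $\|x_S\|^2\ge\frac p2\|x\|^2$. The ratio $\|x_S\|^2/\|x\|^2$ lies in $[0,1]$ and has conditional mean $p$. A sample is therefore heavy with conditional probability at least $p/2$.

Consider an exact step. For a heavy sample, Lemma 5.1 gives $\mu\ge\delta_2\sqrt\zeta\,p\|x\|/2$. Since $|w_j|\ge\sqrt{\zeta/N}$ and $|S^c|=s^2N$,

$$
\Gamma(x^+,S^c)\ge c\|x\|.\tag{5.6}
$$

For any other sample, $\|x^+\|\ge\|x_{S^c}\|\ge\|x\|/\sqrt2$. Thus every exact step satisfies

$$
\|x^+\|\ge c\|x\|,\tag{5.7}
$$

which proves (a).

Call a sample *balanced* if $\omega=|A\cap S|/|A|$ satisfies $|\omega-p|\le\zeta$. For such a sample,

$$
(1-2\zeta)\omega\le\|w_S\|^2\le p+3\zeta,\qquad\langle w,x_S\rangle\ge\sqrt{1-2\zeta}\,\omega\,\Gamma(x,A).
$$

In an exact step, put $\Gamma_1=\Gamma(x,A)+\sqrt{1-2\zeta}\,\mu$. Then (5.1) gives $\Gamma_1-\Gamma(x,A)\ge e(1-2\zeta)\omega\Gamma_1$. Also $|x_j^+|\ge\Gamma_1/\sqrt{|A|}$ for $j\in A\setminus S$. By (5.5),

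$$
\Gamma(x^+,A\setminus S)\ge\sqrt{1-\omega}\,\Gamma_1\ge\Lambda\,\Gamma(x,A).\tag{5.8}
$$

**Rounds.** Fix an integer $T$. Each round has two stages.

1. Take $A=\{1,\dots,N\}$ and iterate up to and including the first heavy sample $S$. Then put $A=S^c$.
2. Perform $T$ more steps. After each, replace $A$ by $A\setminus S$, unless that set is empty.

Let $G$ be the duration of the first stage. Conditionally on the past, it is dominated by a geometric variable with mean $2/p$. Call the round *good* if all samples in its second stage are balanced.

As long as those samples are balanced, $|A|\ge(1-p-\zeta)^TN$. The hypergeometric proportion $\omega$ has conditional mean $p$ and variance at most $1/(4|A|)$. By Chebyshev's inequality, the conditional probability of a bad round is at most

$$
\pi_N=\frac T{4\zeta^2(1-p-\zeta)^TN}.
$$

Assign to each round, whether or not its steps are exact, the number

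$$
Z=\begin{cases}G\log c+T\log\Lambda,&\text{if the round is good},\\(G+T)\log c,&\text{otherwise}.\end{cases}
$$

Its conditional mean is at least

$$
\frac2p\log c+T\log\Lambda-\pi_NT\log(\Lambda/c).
$$

Choosing first $T$ and then $N$ large makes this at least $1$. The conditional second moments are uniformly bounded. By the strong law for martingale differences, the partial sums of the numbers $Z$ tend to $+\infty$ almost surely.

By (5.6)–(5.8), $\log\|x\|$ changes by at least $Z$ over any round consisting of exact steps. This proves (b). $\square$

**Remark 5.1.** The kernels in [14] are twice differentiable, while our nonquadratic kernels only have Lipschitz gradients. This makes no difference. Mollification preserves $m$ and $M$, and can be chosen to move each of the finitely many possible successors of $x$ arbitrarily little. The successors stay nonzero. For $\|x\|<R$, the estimates (5.4) and (5.6)–(5.8) persist with slightly smaller $e_0$, $c$ and $\Lambda$. For (5.4) with $x_i=0$, note that $x^+=x$ for every kernel.

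### 5.4 A prescribed sequence of kernels

Failure does not require kernels that depend on the past.

**Example 5.1.** Take two blocks in $\mathbf R^2$, with standard basis $\mathbf e_1,\mathbf e_2$. Let $f=0$, let $g$ be the indicator of the origin, and use the serial method. For even $k$, let $K^k$ be quadratic with inverse Hessian

$$
\begin{pmatrix}C&\mathbf e_1\mathbf e_1^\top\\ \mathbf e_1\mathbf e_1^\top&C\end{pmatrix},\qquad C=\begin{pmatrix}10&-2\\-2&1/2\end{pmatrix},\qquad C^{-1}=\begin{pmatrix}1/2&2\\2&10\end{pmatrix}.
$$

This matrix is positive definite because $C\pm\mathbf e_1\mathbf e_1^\top$ are. For odd $k$, exchange the two coordinates within each block.

At an even time, drawing block $i$ sets it to zero and subtracts $\mathbf e_1\mathbf e_1^\top C^{-1}x_i$ from the other block. Start from $x^0=(\mathbf e_1,0)$. Exactly one block is then nonzero at all times, and the point moves only when that block is drawn. A move produces a multiple of $\mathbf e_1$ at even times and of $\mathbf e_2$ at odd times.

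After the first move, the norm is doubled when the waiting time since the previous move is odd, and halved when it is even. These waiting times are independent and geometric with parameter $1/2$, so each is odd with probability $2/3$. Hence $\|x^k\|\to\infty$ almost surely, for every step size.

## References

[1] S. Becker and J. Fadili, A quasi-Newton proximal splitting method, *Advances in Neural Information Processing Systems* 25, 2012.

[2] E. Chouzenoux, J.-C. Pesquet and A. Repetti, A block coordinate variable metric forward–backward algorithm, *J. Global Optim.* 66, 2016.

[3] P. L. Combettes and B. C. Vũ, Variable metric forward–backward splitting with applications to monotone inclusions in duality, *Optimization* 63, 2014.

[4] D. Davis and D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, *SIAM J. Optim.* 29, 2019.

[5] D. Davis, D. Drusvyatskiy and K. J. MacPhee, Stochastic model-based minimization under high-order growth, arXiv:1807.00255.

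[6] Y. Drori and M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, *Math. Program.* 145, 2014.

[7] R. M. Gower and P. Richtárik, Randomized iterative methods for linear systems, *SIAM J. Matrix Anal. Appl.* 36, 2015.

[8] C.-P. Lee and S. J. Wright, Inexact variable metric stochastic block-coordinate descent for regularized optimization, arXiv:1807.09146.

[9] Yu. Nesterov, Efficiency of coordinate descent methods on huge-scale optimization problems, *SIAM J. Optim.* 22, 2012.

[10] A. Patrascu and I. Necoara, Efficient random coordinate descent algorithms for large-scale structured nonconvex optimization, *J. Global Optim.* 61, 2015.

[11] S. J. Reddi, S. Kale and S. Kumar, On the convergence of Adam and beyond, *International Conference on Learning Representations*, 2018.

[12] Z. Yang, L. Jiang, T. Liu and M.-C. Yue, An error bound-based convergence analysis framework for a class of randomized algorithms, arXiv:2603.17438.

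[13] S. Zhang and N. He, On the convergence rate of stochastic mirror descent for nonsmooth nonconvex optimization, arXiv:1806.04781.

[14] L. Zhao and D. Zhu, Linear convergence of variable Bregman stochastic coordinate descent method for nonsmooth nonconvex optimization by level-set variational analysis, arXiv:1905.10926.

[15] D. Zhu and S. Deng, A variational approach on level sets and linear convergence of variable Bregman proximal gradient method for nonconvex optimization problems, arXiv:1905.08445.
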